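# Geometric Moment Contraction for Proximal Stochastic Nesterov Acceleration: The Momentum Thresholds 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much momentum a convex penalty or constraint $R$ can tolerate if the recursion
$$
Y_k=\Theta_k+\beta(\Theta_k-\Theta_{k-1}),\qquad
\Theta_{k+1}=\operatorname{prox}_{\gamma R}\{Y_k-\gamma G(Y_k,X_{k+1})\}
$$
is to forget its initialization. For $R=0$, geometric moment contraction (GMC) is known for every $\beta<1$ at small step sizes. Under the same assumptions, we prove that small steps give GMC for every convex $R$ if and only if $\beta\le1/3$, and for every separable convex $R$ if and only if $\beta\le1/2$. The positive results hold at every moment order $p>1$, uniformly in the penalty and the dimension.

All counterexamples are mean-estimation problems with squared loss. For every $\beta>1/2$, a scalar Lasso problem with Gaussian data amplifies perturbations exponentially at all small steps, and a Huber penalty can destroy the causal stationary solution. For every $\beta>1/3$, one convex body in $\mathbb R^5$ and two data points produce several invariant laws at all small steps. Applying the proximal map to a different coordinate restores GMC for every $\beta<1$.

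**Keywords:** stochastic FISTA; geometric moment contraction; iterated random functions; Lasso; synchronization.

**MSC 2020:** 60G10; 60J05; 62L20; 90C25.

## 1 Introduction

The standard way to add a convex penalty $R$ to Nesterov's method is to follow the gradient step by a proximal step, as in FISTA (Beck and Teboulle, 2009). With i.i.d. observations $X_k$ and constant parameters $0\le\beta<1$ and $\gamma>0$, this gives
$$
Y_k=\Theta_k+\beta(\Theta_k-\Theta_{k-1}),\qquad
\Theta_{k+1}=\operatorname{prox}_{\gamma R}\{Y_k-\gamma G(Y_k,X_{k+1})\}. \tag{1}
$$
Here $G$ is a stochastic gradient, and $\operatorname{prox}_{\gamma R}(v)$ minimizes $\frac12|\theta-v|^2+\gamma R(\theta)$. For the indicator of a convex set, it is the projection.

When $R=0$, Wu (2026) proves that two runs sharing their data approach each other geometrically in $L^p$, for any fixed $\beta<1$ and small enough $\gamma$. This yields a causal stationary solution and limit theorems valid from every starting point. His discussion notes that the proof does not automatically cover (1), since a proximal map need not be nonexpansive in the metric used for the augmented state.

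We ask whether a better metric or a smaller step can remove this difficulty. The answer depends on $\beta$, and two simple calculations indicate the critical values.

Suppose two scalar runs travel at a constant offset $x$ until soft thresholding sends both to zero. Their positions now agree, but their increments differ by $-x$. Momentum turns this into a new offset $-\beta x/(1-\beta)$. Thresholding has therefore enlarged the offset if $\beta>1/2$.

Suppose instead that the offset is projected onto a line that turns by a small angle $\phi$ at each step. Its length satisfies $r_{k+1}=(1+\beta)r_k\cos\phi-\beta r_{k-1}\cos2\phi$. The coefficients sum to $1+\frac12(3\beta-1)\phi^2+O(\phi^4)$, which suggests growth if $\beta>1/3$.

Neither gain vanishes with $\gamma$. We prove that i.i.d. data can sustain both mechanisms, and that contraction holds up to these two values.

### 1.1 Main contributions

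**(i) Contraction up to the thresholds.** Theorem 3.1 gives $L^p$ GMC for all convex penalties when $\beta\le1/3$, and for all separable ones when $\beta\le1/2$. Both endpoints and infinite-variance gradients are included. Below the endpoints, the mean-square step bounds are explicit.

**(ii) Instability for standard penalties above $1/2$.** Theorem 4.1 shows that the scalar Lasso is not GMC at any small step. With a narrow Huber penalty, the invariant law is unique, but no two distinct runs synchronize and no causal stationary solution exists.

**(iii) Loss of uniqueness above $1/3$.** Theorem 5.1 constructs a fixed constrained problem for which the limit of the averaged iterates depends on the initial pair at every small step.

**(iv) A proximal form with no threshold.** Proposition 3.3 treats another known proximal extension of Nesterov's method. It agrees with (1) when $R=0$, but contracts for every $\beta<1$.

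### 1.2 Positioning relative to the literature

**Constant-step stationarity.** GMC and its probabilistic consequences go back to Wu and Shao (2004). It has been verified for SGD by Li et al. (2026), for Nesterov's method by Wu (2026), and for heavy ball by Lee, Zummo and Wu (2026). The last two papers cover all $\beta<1$ without a penalty. For the projected method, Can, Gürbüzbalaban and Zhu (2019) obtain convergence of marginal laws under conditions on the noise. Our question concerns two runs driven by the same data.

**Inertial proximal methods.** The bound $\beta<1/3$ is the classical sufficient condition of Alvarez and Attouch (2001) for deterministic convergence with monotone operators; see also Lorenz and Pock (2015) and Maulén, Fierro and Peypouquet (2022). The quadratic energy in Section 3.2 is adapted from this line of work. To our knowledge, the following are new: the necessity of $1/3$ for stochastic forgetting, even in convex minimization; the separable threshold $1/2$; and GMC at both endpoints.

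**Instability.** Attia and Koren (2021) prove exponential algorithmic instability of deterministic Nesterov acceleration with momentum tending to one. Ramezani-Kebrya et al. (2024) find a momentum range in which stochastic heavy ball is stable on strongly convex losses. Our examples have fixed momentum, condition number one and arbitrarily small steps.

Three general ideas in the counterexamples are borrowed. Slowly turning projections appear in Hundal (2004) and, with momentum, in the preprint *FISTA converges only weakly* (2026). Expansion in logarithmic mean as an obstruction to synchronization is standard (Baxendale and Stroock, 1988). So is the construction of an invariant law away from a repelling invariant set (Benaïm, 2018).

## 2 Setup and the synchronous difference recursion

Throughout, $R:\mathbb R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. It is *separable* if $R(\theta)=\sum_iR_i(\theta_i)$, as for the Lasso, the elastic net and box constraints. Write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$ and $Z_k=(\Theta_k,\Theta_{k-1})$. Positive constants $c,C$ may change from line to line, and auxiliary symbols are local to each proof or section.

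**Assumption 2.1.** For some $p>1$, $\mu>0$ and $L_p<\infty$, we have $\|G(0,X_0)\|_p<\infty$ and, for all $\theta,\vartheta$,
$$
\mathbb E\langle G(\theta,X_0)-G(\vartheta,X_0),\theta-\vartheta\rangle\ge\mu|\theta-\vartheta|^2,\qquad
\|G(\theta,X_0)-G(\vartheta,X_0)\|_p\le L_p|\theta-\vartheta|.
$$

**Definition 2.2.** The recursion is *$L^p$ GMC* if there are $C<\infty$ and $r<1$ such that runs with common observations satisfy $\|Z_k^z-Z_k^{z'}\|_p\le Cr^k|z-z'|$ for all $k$ and all deterministic initial pairs $z,z'$.

Since the proximal map is nonexpansive, $\|Z_1^0\|_p<\infty$. By backward iteration (Wu and Shao, 2004, Theorem 2), GMC then gives a unique invariant law and a *causal stationary solution* $Z_k^\circ=\mathsf H(\ldots,X_{k-1},X_k)$. For $p\ge2$, the proof of the initialization-robust central limit theorem in Wu (2026, Section 9) also applies unchanged.

**Theorem 2.3 (Momentum thresholds).** *Fix $p>1$ and $0\le\beta<1$. Consider the statement that, under Assumption 2.1, recursion (1) is $L^p$ GMC for all sufficiently small $\gamma$. It holds for every convex $R$ if and only if $\beta\le1/3$. It holds for every separable convex $R$ if and only if $\beta\le1/2$.*

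This follows from Theorems 3.1, 4.1(a) and 5.1.

For a synchronous pair, let $x$ be the difference of the positions at time $k$, $s$ the difference of the last increments, and $h$ the difference of the next stochastic gradients. Put
$$
b=\frac{\beta}{1-\beta},\qquad y=x+\beta s,\qquad u=x+bs.
$$
Thus $u$ is the usual slow coordinate. A subscript $+$ on a state variable denotes its next value.

Firm nonexpansiveness of the proximal map says that $|x_+|^2\le\langle x_+,y-\gamma h\rangle$. Hence
$$
x_+=J(y-\gamma h),\qquad s_+=x_+-x,\qquad 0\preceq J\preceq I, \tag{2}
$$
with $J=x_+x_+^{\mathsf T}/\langle x_+,y-\gamma h\rangle$, or $J=0$ if $x_+=0$. For separable $R$, the same argument in each coordinate gives a diagonal $J$. The matrix $J$ depends on the fresh observation, so we need estimates that hold for every $J$.

## 3 Contraction up to the thresholds

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\beta\le1/3$, or let $R$ be separable and $\beta\le1/2$. There is $\gamma_0>0$, depending only on $(\beta,p,\mu,L_p)$, such that (1) is $L^p$ GMC for $0<\gamma<\gamma_0$. For $p=2$, it suffices that*
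$$
\gamma<\frac{2\mu(1-3\beta)}{L_2^2(1-\beta)^2}\quad(R\text{ convex}),
\qquad\text{or}\qquad
\gamma\le\frac{\mu(1-2\beta)}{20L_2^2}\quad(R\text{ separable}). \tag{3}
$$

### 3.1 From a pathwise energy to moment contraction

**Lemma 3.2.** *Suppose there are $c_0,C_0>0$ with the following property. For every $\varepsilon\in(0,1/2]$ and all sufficiently small $\gamma$, there is a function $V(x,s)\ge0$ such that $V(0)=0$, $V^{1/2}$ is $C_0$-Lipschitz, $V^{1/2}\ge|(x,s)|/C_0$, and*
$$
V_+\le V-\gamma|s|^2-c_0\gamma\langle y,h\rangle+\varepsilon\gamma(V+|h|^2) \tag{4}
$$
*for all $x,s,h$ and all admissible $J$ in (2). Then, under Assumption 2.1, the recursion is $L^p$ GMC for all sufficiently small $\gamma$.*

*Proof.* Condition on the past. We may assume $V>0$. Put $\eta=|h|/V^{1/2}$, so that $\|\eta\|_p\le C$, and fix $M\ge1$.

Apply (4) with the same $J$ and with $h=0$, and then use the Lipschitz property. This gives $(V_+/V)^{1/2}\le1+\gamma+C\gamma\eta$. On $\{\eta>M\}$, therefore,
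$$
(V_+/V)^{p/2}\le1+C\gamma\eta+C\gamma^p\eta^p.
$$
On $\{\eta\le M\}$, (4) and Taylor's formula give
$$
(V_+/V)^{p/2}\le1-\frac{p\gamma}{2V}\{|s|^2+c_0\langle y,h\rangle\}+p\gamma\varepsilon M^2+C_M\gamma^2.
$$
The expression in braces has modulus at most $CV\eta$ on $\{\eta>M\}$, and $\mathbb E[\eta1_{\eta>M}]\le CM^{1-p}$. Mean monotonicity now yields
$$
\mathbb E(V_+/V)^{p/2}\le1-\frac{p\gamma}{2V}\{|s|^2+c_0\mu|y|^2\}
+\gamma\{CM^{1-p}+p\varepsilon M^2+C\gamma^{p-1}+C_M\gamma\}.
$$
We have $|s|^2+c_0\mu|y|^2\ge cV$. Choose $M$ large, then $\varepsilon$ small, then $\gamma$ small. The right side is at most $1-c\gamma$, and iteration proves the lemma. ∎

None of the constants in the following constructions depends on $R$ or $d$.

### 3.2 General penalties

Put $e=x_+-y=s_+-\beta s$. Firm nonexpansiveness is equivalent to
$$
|x_+|^2+|e|^2\le|y|^2-2\gamma\langle y+e,h\rangle.
$$
For $0<t<1$, use $-2\gamma\langle e,h\rangle\le t|e|^2+\gamma^2|h|^2/t$ and the identities
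$$
\begin{aligned}
|y|^2&=(1+\beta)|x|^2-\beta|x-s|^2+\beta(1+\beta)|s|^2,\\
|e|^2&=(1-\beta)(|s_+|^2-\beta|s|^2)+\beta|s_+-s|^2.
\end{aligned}
$$
It follows that the energy
$$
E=|x|^2-\beta|x-s|^2+(1-t)(1-\beta)|s|^2=(1-\beta)|u|^2+\{(1-t)(1-\beta)-b\}|s|^2
$$
satisfies
$$
E_+\le E-\{1-3\beta-t(1-\beta)^2\}|s|^2-(1-t)\beta|s_+-s|^2-2\gamma\langle y,h\rangle+\frac{\gamma^2}{t}|h|^2. \tag{5}
$$

*The case $\beta<1/3$.* Fix $t<(1-3\beta)/(1-\beta)^2$. Then $(1-t)(1-\beta)^2>\beta(1+\beta)$, so $E$ is positive definite. Inequality (5) implies (4) for small $\gamma$. For $p=2$, taking expectations in (5) gives contraction whenever $\gamma<2\mu t/L_2^2$. This proves the first bound in (3).

*The case $\beta=1/3$.* Take $t=\gamma^{2/3}\le1/4$ and $V=E-t\langle x-s,s\rangle$. As $\gamma\to0$, this form tends to $\frac23|u|^2+\frac16|s|^2$. The one-step increment of $\langle x-s,s\rangle$ is $|s|^2+\langle x,s_+-s\rangle$, and
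$$
t|x||s_+-s|\le t^2|x|^2+\tfrac14|s_+-s|^2.
$$
Thus (5) gives
$$
V_+\le V-\tfrac59\gamma^{2/3}|s|^2-2\gamma\langle y,h\rangle+\gamma^{4/3}(|x|^2+|h|^2),
$$
which implies (4).

### 3.3 Separable penalties with $\beta<1/2$

We construct a nonquadratic energy $v$ for one coordinate and let $V$ be its sum over coordinates. Put $g=\gamma h$ and
$$
\kappa=\frac{1-b^2}{3}\in\Big(0,\frac13\Big],\qquad
n=\max\{u^2,(1-\kappa)x^2\},\qquad v=n+\kappa s^2.
$$
The function $v$ is the square of a norm. By (2),
$$
(x_+,s_+)=J(y-g,\beta s-g)+(1-J)(0,-x),\qquad 0\le J\le1.
$$
Convexity gives $v_+\le\max(Q_1,Q_2,Q_3)$, where
$$
\begin{gathered}
Q_1=\Big(u-\frac g{1-\beta}\Big)^2+\kappa(\beta s-g)^2,\\
Q_2=(1-\kappa)(y-g)^2+\kappa(\beta s-g)^2,\qquad Q_3=(1-2\kappa)x^2.
\end{gathered}
$$
Since $y=\beta x+(1-\beta)u$, we have $y^2\le3n/2$. Moreover, both $(1-\kappa)y^2$ and $Q_3$ are at most $n-\kappa n/2$, and hence at most $n-\kappa y^2/3$. Set $\Delta_i=Q_i-v+2yg/(1-\beta)$. Using $u-y=\beta bs$, we obtain
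$$
\begin{aligned}
\Delta_1&\le-\tfrac34\kappa s^2+2|sg|+5g^2,\\
\max(\Delta_2,\Delta_3)&\le-\tfrac34\kappa s^2-\tfrac13\kappa y^2+4|yg|+\kappa|sg|+g^2.
\end{aligned}
$$
Young's inequality yields
$$
v_+\le v-\frac\kappa4s^2-\frac{2\gamma}{1-\beta}yh+\frac{13}\kappa\gamma^2h^2.
$$
Summing gives (4). For $p=2$, contraction holds if $\gamma<2\mu\kappa/(13L_2^2)$. Since $\kappa\ge(1-2\beta)/3$, the second bound in (3) follows.

### 3.4 The separable endpoint

At $\beta=1/2$, we have $u=x+s$, $y=(x+u)/2$ and
$$
x_+=J(y-g),\qquad u_+=J(u-2g)-(1-J)x=u-2g-2(1-J)(y-g). \tag{6}
$$
The norm $N=\max(|x|,|u|)$ satisfies $N_+\le N+2|g|$, but it need not decrease when $J=0$. We correct it by a term of order $\gamma$.

Given $\varepsilon$, put $H=20/\varepsilon$ and
$$
\varphi(\sigma)=H+\frac{2\sigma^2}{\varepsilon}-\frac\varepsilon2\log(1+B\sigma)+B'\max(\sigma-1,0),\qquad 0\le\sigma\le2.
$$
Choose $B,B'>0$ so that $\varphi(1)=-H$ and $\varphi(2)\ge0$. Then
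$$
\varphi(\sigma/2)-\varphi(\sigma)\le\frac\varepsilon2-\frac{3\sigma^2}{2\varepsilon},\qquad 0\le\sigma\le2. \tag{7}
$$
Extend $\varphi$ continuously by constants, and define
$$
v=\max\{u^2(1+\gamma\varphi(s/u)),\,x^2\},
$$
where the first entry is zero if $u=0$. For small $\gamma$, the function $v^{1/2}$ is Lipschitz and comparable to $N$, with absolute constants. It remains to prove, for small $\gamma$, that
$$
\Xi:=\frac{v_+-v}\gamma+s^2+4yh-\varepsilon h^2\le\varepsilon v. \tag{8}
$$

Suppose (8) fails along a sequence $\gamma\to0$. It holds when $N=0$, so by homogeneity we may take $N=1$. Then $v=1+O(\gamma)$ and $v_+\le(1+O(\gamma))(1+2\gamma|h|)^2$. Failure of (8) therefore forces $h$ to be bounded and $N_+\to1$. Pass to a subsequence on which $(x,u,J,h)$ converges. By (6), the limit has $|u_+|=1$ and falls into one of two cases.

*Case 1: in the limit, $|x|=1$ and $x_+=0$.* Here $s_+/u_+\to1$, so $v_+\le1+\gamma(4|h|-H)+o(\gamma)$.

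Also $v\ge1-o(\gamma)$. This is clear for the terms with $|x|=1$. Along the remaining terms $|u|=1$, so $s/u$ tends to $0$ or $2$, where $\varphi\ge0$. Consequently
$$
\Xi\le-H+4+8|h|-\varepsilon h^2+o(1)\le o(1).
$$

*Case 2: in the limit, $J=1$, $|u|=1$ and $x\ne-u$.* By symmetry, let $u\to1$. Then $y$ has a positive limit, so (6) gives $0<u_+\le u-2g$. Also $s_+/u_+=s/2+o(1)$. When the first entry attains the maximum in $v_+$, (7) gives
$$
\Xi\le2|sh|+\varphi(s/2)-\varphi(s)+s^2-\varepsilon h^2+o(1)\le\varepsilon/2+o(1).
$$
The second entry can attain it infinitely often only if $x\to1$. In that event $s\to0$ and $y^2\le(x^2+u^2)/2\le v-\gamma H/2+o(\gamma)$. Since $x_+^2\le(y-g)^2$, those terms satisfy
$$
\Xi\le-H/2+2|h|-\varepsilon h^2+o(1)\le o(1).
$$

Both cases contradict $\Xi>\varepsilon v\to\varepsilon$. Summing (8) over coordinates gives (4) and completes the proof of Theorem 3.1. ∎

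### 3.5 A proximal step on the slow coordinate

Keep $Y_k$ as in (1), put $U_k=\Theta_k+b(\Theta_k-\Theta_{k-1})$, and consider
$$
U_{k+1}=\operatorname{prox}_{\gamma R/(1-\beta)}\Big\{U_k-\frac\gamma{1-\beta}G(Y_k,X_{k+1})\Big\},\qquad
\Theta_{k+1}=\beta\Theta_k+(1-\beta)U_{k+1}. \tag{9}
$$
This is a constant-parameter form of the scheme of Auslender and Teboulle (2006) and Tseng (2008). It coincides with (1) when $R=0$.

**Proposition 3.3.** *Under Assumption 2.1, recursion (9) is $L^p$ GMC for every $\beta<1$, every convex $R$ and all $0<\gamma<\gamma_0(\beta,p,\mu,L_p)$.*

*Proof.* Now $u_+=J\{u-\gamma h/(1-\beta)\}$. With $w=u_+-u$, we have $s_+=\beta s+(1-\beta)w$ and
$$
|u_+|^2+|w|^2\le|u|^2-\frac{2\gamma}{1-\beta}\langle y+\beta bs+w,h\rangle,\qquad
|s_+|^2\le\beta|s|^2+|w|^2.
$$
By Young's inequality, $V=|u|^2+\frac12|s|^2$ satisfies (4) for small $\gamma$. The proof of Lemma 3.2 applies without change. ∎

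## 4 Lasso and Huber penalties above one half

In this section, $d=1$, $G(\theta,X)=\theta-X$ and $X\sim N(0,1)$. Assumption 2.1 holds for every $p$, with $\mu=L_p=1$. Let $R=\lambda H_\tau$, where $H_0(\theta)=|\theta|$ and, for $\tau>0$,
$$
H_\tau(\theta)=\begin{cases}\theta^2/(2\tau),&|\theta|\le\tau,\\ |\theta|-\tau/2,&|\theta|>\tau.\end{cases}
$$

**Theorem 4.1.** *Fix $1/2<\beta<1$. For every sufficiently small $\kappa\ge0$, there are $\lambda_0,c>0$ such that the following holds whenever $0<\lambda\le\lambda_0$, $0<\gamma\le c\lambda^2$ and $\tau=\kappa\gamma\lambda$.*

*(a) If $\kappa=0$, then for every $n$,*
$$
\sup_{z\ne0}\frac{\mathbb E|Z_n^z-Z_n^0|}{|z|}\ge c\,e^{c\lambda^2n}.
$$

*(b) If $\kappa>0$, there is a unique invariant law but no causal stationary solution. Moreover, for every $z\ne z'$, the difference $Z_k^z-Z_k^{z'}$ does not tend to zero in probability.*

Put $\rho=1-\gamma$, $j=\kappa/(1+\kappa)$ and $\lambda'=(1+\kappa)\lambda\le2\lambda$. Let $\gamma W_k$ be the input to the proximal map that produces $\Theta_k$. Then $\Theta_k=\gamma\{W_k-\lambda\zeta(W_k)\}$, where $\zeta(w)$ is $w/\lambda'$ clipped to $[-1,1]$. Every initial pair has such a representation, and
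$$
\begin{aligned}
W_{k+1}&=\rho\{(1+\beta)W_k-\beta W_{k-1}\}+D_k+X_{k+1},\\
D_k&=-\lambda\rho\{(1+\beta)\zeta(W_k)-\beta\zeta(W_{k-1})\},\qquad |D_k|\le3\lambda.
\end{aligned} \tag{10}
$$
Call step $k\ge1$ a *hit* if $|W_k|\le\lambda'$, and *free* otherwise. The proximal map has slope $j$ at a hit and slope $1$ at a free step. Given the past, the next step is a hit with probability at most $2\lambda$. Let $N_n$ count the hits up to time $n$.

The roots of $\omega^2-\rho(1+\beta)\omega+\rho\beta$ are $\omega_1=1-O(\gamma)<1$ and $\omega_2=\beta+O(\gamma)$. Throughout this section, $\lambda$ is small and $\gamma\le\lambda^2$. Constants do not depend on $\lambda$ or $\gamma$.

### 4.1 The frequency of thresholding

**Lemma 4.2.** *Let $w_k=|W_k|+|W_{k-1}|$, with a deterministic initial state. For every bounded stopping time $\sigma$,*
$$
\lambda\,\mathbb E\sum_{k<\sigma}w_k\le C(w_0^2+\mathbb E\sigma), \tag{11}
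$$
$$
\mathbb E\sigma\le C\{w_0^2+\lambda^{-2}(1+\mathbb EN_\sigma)\}. \tag{12}
$$
*For fixed $m$, both bounds persist if, during the $m$ steps after each hit, the observation has another conditional law with mean zero and variance at most $2$.*

*Proof.* Put $A_k=W_k-\omega_2W_{k-1}$ and $B_k=W_k-\omega_1W_{k-1}$. Then
$$
\begin{gathered}
A_{k+1}=\omega_1A_k+D_k+X_{k+1},\qquad B_{k+1}=\omega_2B_k+D_k+X_{k+1},\\
(W_k,W_{k-1})=\frac{(\omega_1A_k-\omega_2B_k,\;A_k-B_k)}{\omega_1-\omega_2}.
\end{gathered}
$$
If $|A_k|\ge|B_k|+1$, both $W_k$ and $W_{k-1}$ have the sign of $A_k$ and modulus at least one. In that case $D_k=-\lambda\rho\operatorname{sign}A_k$. In all cases, therefore,
$$
A_kD_k\le-\lambda\rho|A_k|+4\lambda(|B_k|+1).
$$
Since $\omega_2$ is bounded away from one, the conditional mean increment of $A_k^2+B_k^2$ is at most $-\lambda(|A_k|+|B_k|)+C$. Optional stopping gives (11).

Call $k$ *near* if $w_k\le2C/\lambda$, with the constant of (11). The expected number of other times before $\sigma$ is at most $(w_0^2+\mathbb E\sigma)/2$. We claim that, from a near state and with standard normal observations, a hit occurs within $n_0=\lceil\lambda^{-2}\rceil$ steps with probability at least $c$.

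First remove $D$ from (10), and call the resulting law $\mathbb P^0$. After $i\le n_0$ steps, $W$ is normal with mean $O(1/\lambda)$ and variance
$$
\sum_{l=1}^i\Big(\frac{\omega_1^l-\omega_2^l}{\omega_1-\omega_2}\Big)^2\asymp i.
$$
Hence the number $S$ of hits among steps $n_0/2\le i\le n_0$ satisfies $\mathbb E^0S\ge c$. From any state, a hit $l\le n_0$ steps later has probability at most $C\lambda/\sqrt l$. Thus $\mathbb E^0S^2\le C\mathbb E^0S$, and so $\mathbb P^0(S>0)\ge c$.

Over these steps, $d\mathbb P^0/d\mathbb P=\prod_k\exp(-D_kX_{k+1}-D_k^2/2)$ has second moment at most $e^{9\lambda^2n_0}\le e^{18}$. Cauchy–Schwarz gives $\mathbb P(S>0)\ge e^{-18}\mathbb P^0(S>0)^2$, which proves the claim.

Discard the at most $mN_\sigma$ times $k<\sigma$ that have a hit in $(k-m,k]$. At every remaining near time the claim applies, since the observations are standard normal until the next hit. On each path, at most $n_0(N_\sigma+1)$ times $k<\sigma$ have a hit in $(k,k+n_0]$. Therefore
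$$
\mathbb E\sigma\le\tfrac12(w_0^2+\mathbb E\sigma)+m\mathbb EN_\sigma+c^{-1}n_0(1+\mathbb EN_\sigma),
$$
which gives (12). ∎

### 4.2 The effect on a perturbation

Almost surely, $|W_k|\ne\lambda'$ for all $k\ge1$. An infinitesimal perturbation $\mathbf x_k=(x_k,x_{k-1})$ then satisfies
$$
x_{k+1}=J_{k+1}\rho\{(1+\beta)x_k-\beta x_{k-1}\}, \tag{13}
$$
where $J_k=j$ at hits and $J_k=1$ otherwise. Its direction $t=x_{k-1}/x_k\in\mathbb R\cup\{\infty\}$ evolves by
$$
t\longmapsto\frac1{J\rho(1+\beta-\beta t)}.
$$
A free step multiplies $\hat u_k=x_k-\omega_2x_{k-1}$ by $\omega_1$. Put $t_*=\beta^{-1/2}$ and $\mathcal C=[-1,t_*]$. For directions in $\mathcal C$, we have $|\hat u_k|\asymp|\mathbf x_k|$.

**Lemma 4.3.** *Fix $1<\Lambda<b$. There is an integer $m$ such that the following holds for all sufficiently small $j\ge0$ and $\gamma$.*

*(i) A free step maps $(-\infty,t_*]\cup[10,\infty]$ into $\mathcal C$.*

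*(ii) Starting from $\mathcal C$, a hit preceded by at least $m-1$ free steps multiplies $|\hat u|$ by at least $\Lambda$.*

*(iii) If $j>0$, a hit maps $\{|t|<10\}$ into $\{|t|\ge10\}$. A run of at most $13$ hits followed by a free step maps $\mathcal C$ into itself.*

*Proof.* Part (i) follows from $t_*(1+\beta-\beta t_*)=\beta^{-1/2}+\beta^{1/2}-1>1$ and $9\beta-1>1$.

For (ii), each free step multiplies $(x_k-\omega_1x_{k-1})/\hat u_k$ by $\omega_2/\omega_1$. Thus $t$ is as close to one as we please when $m$ is large and $\gamma$ is small. The hit multiplies $\hat u$ by
$$
\frac{j\rho(1+\beta-\beta t)-\omega_2}{1-\omega_2t},
$$
which is then close to $-b$.

The first assertion of (iii) holds for $j\le1/120$. Two consecutive hits send $t$ to
$$
\Big\{j\rho(1+\beta)-\frac\beta{1+\beta-\beta t}\Big\}^{-1}.
$$
As $j\to0$, this tends to $t-1-1/\beta<-1$, uniformly on compact subsets of $(-\infty,t_*]$. On the same sets, the image under one hit tends to $+\infty$. For small $j$, a run of at most $13$ hits from $\mathcal C$ therefore ends in $(-\infty,t_*]$ if its length is even, and in $[10,\infty)$ if it is odd. Apply (i). ∎

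### 4.3 Proof of Theorem 4.1(a)

Start at $W_0=W_{-1}=0$ with $\mathbf x_0=(\omega_1,1)$, whose direction lies in $\mathcal C$ and is fixed by free steps. Define a law $\mathbb Q$ as follows. During the $m$ steps after each hit, condition the observation to avoid $I\cup(-I)$, where $I$ is the interval of values that would cause a hit. This conditional law is symmetric and has variance at most $(1-4\lambda)^{-1}\le2$.

Under $\mathbb Q$, Lemma 4.3 gives $|\hat u_n|\ge c\,\omega_1^n\Lambda^{N_n}$, and (12) gives $\mathbb E_{\mathbb Q}N_n\ge c\lambda^2n-1$. Up to time $n$, we have $d\mathbb Q/d\mathbb P\le(1-4\lambda)^{-mN_n}$. Choose $\lambda_0$ so that $(1-4\lambda_0)^m\ge\Lambda^{-1/2}$. Jensen's inequality yields
$$
\mathbb E|\hat u_n|\ge\mathbb E_{\mathbb Q}\{|\hat u_n|(1-4\lambda)^{mN_n}\}
\ge c\,\omega_1^n\,\mathbb E_{\mathbb Q}\Lambda^{N_n/2}
\ge c\,e^{(c\lambda^2-C\gamma)n}.
$$
Take $\gamma/\lambda^2$ small and apply Fatou's lemma to the difference quotients in the direction $\mathbf x_0$. ∎

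### 4.4 Proof of Theorem 4.1(b)

Now $j>0$ is fixed. A step of (13) with any $J\in[j,1]$ changes $\log|\mathbf x|$ by at most $C$.

*Step 1: expansion from every direction.* Put $n=\lceil\lambda^{-11}\rceil$. We show that
$$
\mathbb E\log|\mathbf x_n|\ge c\lambda^2n\qquad\text{if }w_0\le\lambda^{-4}\text{ and }|\mathbf x_0|=1. \tag{14}
$$
Let $\sigma$ be the first free step that ends in $\mathcal C$. Whenever $k<\sigma$ and $|t_k|\ge10$, Lemma 4.3(i) shows that $\sigma=k+1$ with conditional probability at least $1/2$. The expected number of such times is therefore at most two. By (iii), every hit before $\sigma$ begins or ends at such a time, so $\mathbb EN_\sigma\le4$. Applying (12) to $\sigma\wedge n$ and to $n$ gives
$$
\mathbb E(\sigma\wedge n)\le C\lambda^{-8}\le C\lambda^3n,\qquad \mathbb EN_n\ge c\lambda^2n.
$$
Let $N_n'$ count the hits up to $n$ that are within distance $m$ of another such hit. The conditional bound on the hit probability gives $\mathbb EN_n'\le4m\lambda\,\mathbb EN_n$.

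Suppose there are no $14$ consecutive hits up to $n$. From $\sigma$ on, the direction then lies in $\mathcal C$ after every free step. Each hit after $\sigma+m$ that is not counted by $N_n'$ increases $\log|\hat u|$ by at least $\log\Lambda$. Any other run of hits, together with the following free step, changes it by at most $C$, since both ends lie in $\mathcal C$. A free step costs $O(\gamma)$, and a final unfinished run changes $\log|\mathbf x|$ by at most $C$. Thus
$$
\log|\mathbf x_n|\ge N_n\log\Lambda-C(N_n'+\gamma n+\sigma\wedge n+1).
$$
The excluded event has probability at most $n(2\lambda)^{14}\le C\lambda^3$. On it, the last inequality fails by at most $Cn$. Taking expectations proves (14) when $\lambda$ and $\gamma/\lambda^2$ are small.

*Step 2: no synchronization.* Take two synchronous runs whose initial pairs are almost surely distinct and independent of the future observations. Their difference obeys (13) with some $J_k\in[j,1]$. Let $\Delta_k$ be its norm, and suppose $\Delta_k\to0$ in probability.

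Each $W_l$, $l\ge1$, has density at most one. Hence, with probability tending to one as $k\to\infty$, both runs use the same affine piece of the proximal map at all times in $(k,k+n]$. On this event, their difference follows the infinitesimal recursion of the first run. By (14),
$$
\mathbb E\log(\Delta_{k+n}/\Delta_k)\ge c\lambda^2n-Cn\,\mathbb P(w_k>\lambda^{-4})-o(1).
$$
By (11), applied conditionally on the initial pair, the Cesàro upper limit of $\mathbb P(w_k>\lambda^{-4})$ is at most $C\lambda^3$. Summing over $k<T$ and telescoping gives
$$
\liminf_{T\to\infty}T^{-1}\mathbb E\log(\Delta_T/\Delta_0)>0.
$$
However, the variables $T^{-1}\log(\Delta_T/\Delta_0)$ are uniformly bounded, and their positive parts tend to zero in probability. This is a contradiction.

*Step 3: stationarity.* The chain $(W_k,W_{k-1})$ is Feller, so (11) gives an invariant law. Its two-step transition has an everywhere positive density, so this law is unique and atomless. The same holds for its homeomorphic image $Z_k$.

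Suppose $Z_k^\circ=\mathsf H(\ldots,X_k)$ were a causal stationary solution. Replace all $X_i$ with $i\le0$ by independent copies. This gives a second run with the same future observations and an independent initial pair, which is almost surely different. The measurable function $\mathsf H$ can be approximated in probability by functions of finitely many arguments. The difference of the two runs therefore tends to zero in probability, contradicting Step 2. ∎

**Remark 4.4 (Scope of the two examples).** Part (a) concerns one fixed problem at all small steps. It does not rule out a causal solution, since two Lasso runs merge when both are thresholded twice in a row. Part (b) does rule one out, but its smoothing width is proportional to $\gamma$. It shows that no step restriction depending only on $(\beta,p,\mu,L_p)$ guarantees a causal solution.

## 5 A convex constraint above one third

**Theorem 5.1.** *For every $1/3<\beta<1$, there are a convex body $K\subset\mathbb R^5$, a two-point distribution for $X$ and a number $\gamma_0>0$ with the following property. For every $0<\gamma<\gamma_0$, recursion (1), with $G(\theta,X)=\theta-X$ and projection onto $K$, has two ergodic invariant laws with different means. In particular, it is not GMC, and there are two deterministic initial pairs from which the averaged iterates have different almost-sure limits.*

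In the construction, rare observations start a clock in two coordinates $(a,a')$. The clock slowly turns a line in two further coordinates $(r,q)$. The last coordinate $z$ presses the iterate against $K$, which holds $(r,q)$ on that line.

### 5.1 Construction

Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1/2$, extended by zero. For an integer $N$ and $i\ge1$, put
$$
t_i=\frac i{1-\beta^i}-b,\qquad \chi_i=\chi(t_i/N),
$$
and let $\chi_i=0$ for $i\le0$. The sequence $t_i$ increases, and it differs from $i-b$ by an exponentially small amount. Define
$$
\begin{aligned}
\Gamma&=-\sum_i\chi_{i+1}\{\chi_{i+1}-(1+\beta)\chi_i+\beta\chi_{i-1}\}\\
&=\frac12\sum_i\{\beta(\chi_{i+1}-\chi_{i-1})^2-(1+\beta)(\chi_{i+1}-\chi_i)^2\}.
\end{aligned}
$$
By Riemann sums, $N\Gamma\to\frac12(3\beta-1)\int(\chi')^2>0$. Let $I$ be the first index with $t_I\ge N$. Fix $N$ so large that $\Gamma>0$, $t_I\le2N-2$, and $t_2/N$ lies strictly to the left of the support of $\chi$.

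Set
$$
\psi(a,a')=\chi\Big(\frac{a'-2a}{a'-a}\Big)\quad\text{if }0<2a<a',\qquad \psi=0\quad\text{otherwise}.
$$
This function is homogeneous of degree zero and smooth away from the origin. For $\theta=(a,a',r,q)$ and $0<\alpha<1$, the function
$$
f(\theta)=(a')^3\{q-\alpha\psi(a,a')r\}
$$
is therefore $C^2$. Let $C_1$ bound its Hessian on $[0,1]^4$, uniformly in $\alpha$. For small $\epsilon>0$, define
$$
\begin{gathered}
R_0(\theta)=\epsilon\{|f(\theta)|+\tfrac12C_1|\theta|^2\},\qquad
D=\{\theta\in[0,1]^4:q\le\alpha r\},\\
K=\{(\theta,z):\theta\in D,\ R_0(\theta)\le z\le1\}.
\end{gathered}
$$
On the cube, $R_0$ is the maximum of two convex functions. Its size and Lipschitz constant are $O(\epsilon)$, so $K$ is a convex body. The observations are
$$
X_k=(-1,-1,0,0,-1)+\xi_k(N,2N,0,0,0),\qquad \xi_k\sim\operatorname{Bernoulli}(\delta).
$$
A time with $\xi_k=1$ is called a *kick*. After $N$, we choose $\epsilon$, $\delta$, $\alpha$ and $\gamma_0\le\alpha^3$ sufficiently small, in that order.

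### 5.2 Proof of Theorem 5.1

Write $\Theta_k=(\theta_k,z_k)$ and $\psi_k=\psi(a_k,a_k')$. In Steps 1–4, the initial pair is given by $\theta_0=\theta_{-1}=(0,0,1,0)$ and $z_0=z_{-1}=R_0(\theta_0)$.

*Step 1: the projection acts as a proximal step.* Let $v=(1-\gamma)Y_k+\gamma X_{k+1}$ be the point to be projected. Nonexpansiveness gives
$$
|\Theta_{k+1}-\Theta_k|\le\beta|\Theta_k-\Theta_{k-1}|+C_N\gamma,
$$
so all increments are $O_N(\gamma)$.

Suppose the last two iterates lie on the graph of $R_0$. Then $v^z=z_k-\gamma+O_N(\epsilon\gamma)$ and $R_0(\theta_{k+1})=z_k+O_N(\epsilon\gamma)$. For small $\epsilon$, the new iterate also lies on the graph, and $\eta:=z_{k+1}-v^z\in[\gamma/2,2\gamma]$. Testing the variational inequality of the projection at the points $(\theta,R_0(\theta))$ gives
$$
\theta_{k+1}=\operatorname*{arg\,min}_{\theta\in D}\Big\{\tfrac12|\theta-v^\theta|^2+\eta R_0(\theta)\Big\}. \tag{15}
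$$

*Step 2: the clock.* Let $A_k$ be $a_k/\gamma$ or $a_k'/\gamma$, and let $N'$ be $N$ or $2N$, respectively. Write $\Delta A_k=A_k-A_{k-1}$. Freezing the other coordinates in (15) shows that $A_{k+1}$ is the projection onto $[0,1/\gamma]$ of
$$
(1-\gamma)(A_k+\beta\Delta A_k)-1+N'\xi_{k+1}+e_{k+1},\qquad |e_{k+1}|\le C\epsilon\le\tfrac12. \tag{16}
$$
Put $T_k=A_k+b\max(\Delta A_k,0)$. If $A_{k+1}=0$, then $T_{k+1}=0$. Otherwise,
$$
\Delta A_{k+1}\le\beta\max(\Delta A_k,0)-\tfrac12+2N\xi_{k+1},
$$
and hence $T_{k+1}\le T_k-\frac12+2N\xi_{k+1}/(1-\beta)$. Thus $2T_k\le Q_k$ for the queue
$$
Q_{-1}=Q_0=0,\qquad Q_{k+1}=\max(Q_k-1+M\xi_{k+1},0),\qquad M=\lceil4N/(1-\beta)\rceil.
$$
In particular, $\psi_k=0$ unless $k$ is *busy*, meaning $Q_k>0$.

Call a kick at time $k+1$ *isolated* if $Q_{k-1}=Q_k=0$ and there is no further kick through time $k+M$. Its busy period is an *isolated excursion*. Each kick accounts for at most $M$ busy times, so the expected number of busy times up to $n$ is at most $M\delta n$. By independence, the expected number of nonisolated kicks up to $n$ is at most $3M\delta^2n$. The expected number of busy times outside isolated excursions is therefore at most $3M^2\delta^2n$.

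After an isolated kick at time $k+1$, solve (16) with $\gamma=0$ and $e=0$. By continuity, as $\epsilon,\gamma\to0$,
$$
\gamma^{-1}(a_{k+i},a'_{k+i})\longrightarrow\frac{1-\beta^i}{1-\beta}\big(\max(N-t_i,0),\ \max(2N-t_i,0)\big),\qquad 1\le i\le M,
$$
uniformly in $\alpha$ and in the earlier history.

For $i\le I$, the second coordinate of the limit is at least two, and $\psi_{k+i}\to\chi_i$. For small $\epsilon$ and $\gamma$, (16) gives $a_{k+i}=0$ when $I<i\le M$, so $\psi_{k+i}=0$ there. The choice of $N$ also gives $\psi_{k+1}=\psi_{k+2}=0$. Define
$$
P_l=-\psi_{l+1}\{\psi_{l+1}-(1+\beta)\psi_l+\beta\psi_{l-1}\}.
$$
For small $\epsilon$ and $\gamma$, every isolated excursion thus has two properties:

- (E1) The sum of $P_l$ over the times $l+1$ in the excursion is at least $\Gamma/2$.
- (E2) If $l+1$ is in the excursion and $\psi_{l+1}\ne0$, then $a'_{l-1},a'_l,a'_{l+1}\ge\gamma$.

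*Step 3: the turning coordinates.* In Steps 3 and 4, the constants $C$ and $O(\cdot)$ depend only on $\beta$. We prove by induction that
$$
r_k>0,\qquad |r_k-r_{k-1}|\le\alpha r_k. \tag{17}
$$
Assume (17) at time $k$. Then $v^r=(1+O(\alpha))r_k$ and $|v^q|\le C\alpha r_k$. By (15), the pair $(r_{k+1},q_{k+1})$ minimizes
$$
\tfrac12(r-v^r)^2+\tfrac12(q-v^q)^2+\tfrac\nu2(r^2+q^2)+\Lambda|q-\alpha\psi_{k+1}r|
$$
over $0\le q\le\alpha r\le\alpha$. Here $\nu=\eta\epsilon C_1\le\gamma$ and $\Lambda=\eta\epsilon(a'_{k+1})^3$. The objective decreases from the origin in the direction $(1,\alpha\psi_{k+1})$, so $r_{k+1}>0$.

The optimality conditions are
$$
\begin{aligned}
(1+\nu)q_{k+1}&=v^q-\ell,& \ell&=\lambda+\lambda_1-\lambda_0,\\
(1+\nu)r_{k+1}&=v^r+F-\lambda_2,& F&=\alpha(\psi_{k+1}\lambda+\lambda_1).
\end{aligned} \tag{18}
$$
Here $\lambda\in\Lambda\,\partial|\cdot|(q_{k+1}-\alpha\psi_{k+1}r_{k+1})$. The numbers $\lambda_0,\lambda_1,\lambda_2\ge0$ are the multipliers of $q\ge0$, $q\le\alpha r$ and $r\le1$.

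If $q_{k+1}=\alpha r_{k+1}$, then $\lambda=\Lambda$. If $q_{k+1}=0$ and $\psi_{k+1}>0$, then $\lambda=-\Lambda$. Checking the two boundary rays and the interior gives
$$
|F|\le\alpha|\ell|,\qquad F\ge0\ \text{ if }\psi_{k+1}=0,\qquad
|\ell|\ge\Lambda\ \text{ if }q_{k+1}\ne\alpha\psi_{k+1}r_{k+1}. \tag{19}
$$
Since $|\ell|\le C\alpha(r_k+r_{k+1})$, (18) implies $r_{k+1}\le2r_k$. Hence $|\ell|\le C\alpha r_k$ and $|F|\le C\alpha^2r_k$. If $r_{k+1}<1$, then
$$
r_{k+1}-r_k=\beta(r_k-r_{k-1})+F+O(\gamma r_k). \tag{20}
$$
If $r_{k+1}=1$, the left side is nonnegative and at most the right side. In both cases $|r_{k+1}-r_k|\le(\beta\alpha+C\alpha^2)r_k$. For small $\alpha$, this proves (17) at time $k+1$.

*Step 4: repulsion from $r=0$.* Put $U_k=r_k-\beta r_{k-1}=(1-\beta+O(\alpha))r_k$ and $r_*=\epsilon\gamma^4/4$. By (17), the increments of $\log U_k$ are bounded. If $r_k<r_*$, then (20) gives
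$$
(1-\beta)\log(U_{k+1}/U_k)=F/r_k+O(\alpha^3). \tag{21}
$$
Suppose in addition that $k+1$ lies in an isolated excursion and $\psi_{k+1}\ne0$. By (E2) and (17), the steps ending at $k-1$, $k$ and $k+1$ all satisfy $|\ell|\le C\alpha r_*<\epsilon\gamma^4/2\le\Lambda$. By (19), $q=\alpha\psi r$ at these three times. In particular $0<q_{k+1}<\alpha r_{k+1}$, so (18) gives
$$
F/r_k=\alpha\psi_{k+1}\ell/r_k=\alpha^2P_k+O(\alpha^3).
$$
Whenever $\psi_{k+1}=0$, we have $F\ge0$ and $P_k=0$. At the remaining busy times, we use $F/r_k\ge-C\alpha^2$.

Sum (21) over $k<n$, charge a constant to every time with $r_k\ge r_*$, and take expectations. Since $U_n\le1$ and $U_0=1-\beta$, property (E1) and the counts in Step 2 yield
$$
C\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb P(r_k\ge r_*)
\ge\alpha^2\Big\{\frac\Gamma2(\delta-3M\delta^2)-CM^2\delta^2-C\alpha\Big\}. \tag{22}
$$
Choose $\delta$, and then $\alpha$, so that the right side is positive.

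*Step 5: two invariant laws.* The chain is Feller on the compact set $K^2$. Every weak limit point of its time-averaged laws is invariant. By (22), such a limit gives positive mass to the closed set $\{r\ge r_*\}$. Some ergodic component therefore has a positive mean of $r$.

On the other hand, setting $r=q=0$ maps $K$ into itself. The projection of a point with $r=q=0$ consequently has $r=q=0$. The pairs with this property form a compact invariant set, which carries an ergodic law with mean of $r$ equal to zero. The ergodic theorem gives the assertion about averages, for almost every initial pair under each of the two laws. ∎

**Remark 5.2 (Size of the effect).** The proof separates the two means by at least a constant times $\gamma^4$, and it uses the absence of noise in $(r,q)$. Its purpose is to locate the threshold exactly. The instability in Section 4 occurs with nondegenerate noise and standard penalties.

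## 6 Discussion and extensions

Without a penalty, any fixed momentum can be compensated by a smaller step. For the FISTA recursion this is possible in general only up to $\beta=1/3$, or $\beta=1/2$ for separable penalties. Contraction-based inference therefore cannot be extended to common values such as $\beta=0.9$ without further assumptions on the problem. It does extend to recursion (9), although the two recursions are identical when $R=0$.

Several questions are not settled here. We do not claim that the step bounds (3) are optimal. We do not know whether the threshold for general convex penalties remains $1/3$ under isotropic Gaussian noise. It would also be useful to determine how long two Lasso runs take to merge in high dimension when $\beta>1/2$, since a correlated design can separate coordinates that thresholding has already merged.
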